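# How Much Emphasis Does an Off-Policy Actor Need? A Sharp Threshold in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic weightings make the off-policy actor update a true gradient, but they are hard to estimate. Actor-Critic with Emphatic weightings (ACE) therefore applies only a fraction $\eta$ of the correction. We determine exactly how much of it can be dropped in the linear-quadratic regulator, where no states are aliased and the optimal policy is the only stationary point. Let $\kappa$ bound the condition number of the state second moment. For $\eta\in[0,1]$, the expected ACE update converges globally on every such problem if and only if
$$\eta\ \ge\ \Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$
For every smaller positive $\eta$, we construct a problem on which ACE, with an exact critic and exact weightings, has an attracting cycle whose cost is an arbitrarily large multiple of the optimum. We then classify all weightings that rescale emphasis according to its age. Only the mixture used by ACE ever guarantees global convergence. In particular, truncating the emphasis at any positive depth can make the cost infinite in finite time, even on whitened data.

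## 1. Introduction

An off-policy actor improves one policy using states visited by another. The simplest such methods weight each state by its frequency in the data (Degris et al., 2012; Silver et al., 2014). The resulting *semi-gradient* is not the gradient of the objective. The true gradient is obtained by using *emphatic weightings*, which also credit a state for the states that lead to it (Imani et al., 2018; Graves et al., 2023).

Estimates of these weightings have high variance. The ACE algorithm of Graves et al. (2023) mixes the semi-gradient ($\eta=0$) with the true gradient ($\eta=1$), and its suggested default is $\eta=0.1$. Their counterexample to the semi-gradient uses aliased states. They observe that if some policy has zero gradient in every state, the *strong growth condition*, then it is stationary under every weighting. They also propose two routes to lower variance: keep $\eta$ small, or propagate emphasis for only a few steps. They leave open whether either route preserves convergence.

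Existing theory does not settle this question. For tabular actors, any weighting with enough coverage converges (Laroche and Tachet des Combes, 2021). For general actors, a small bias gives approximate stationarity, with problem-dependent constants (Tadić and Doucet, 2017; Wang et al., 2025). The negative results that we know of use aliasing in the actor (Nota and Thomas, 2020), aliasing in the critic (Gözel, 2026), or an actor that is incompatible with the critic (Li et al., 2026).

The linear-quadratic regulator (LQR) has none of these defects. It satisfies the strong growth condition, and the true and natural gradients both converge globally on it (Fazel et al., 2018; Bu et al., 2019). Cycles have been observed in linear-quadratic *games* (Mazumdar et al., 2020), and Liu (2026) studies loss of stability under the true gradient when the initial covariance is singular. Our problems have a single agent and a nonsingular covariance.

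In this work, we find the exact set of partial emphatic weightings that retain global convergence on the LQR. The answer depends on the problem only through the condition number $\kappa$. For example, $\eta=0.1$ is safe up to $\kappa\approx3.7$, and $\kappa=100$ requires $\eta\ge81/121$.

**Remark on Contributions:**

1. We prove that ACE converges globally above the threshold, in every dimension and for every discount (Section 3).
2. We construct attracting cycles for every positive $\eta$ below the threshold (Section 4). This is the main construction. It shows that no $\eta<1$ is safe on all problems, even under the strong growth condition.
3. We show that every other age-dependent rescaling of emphasis fails already at $\kappa=1$ (Section 5). This includes truncated traces (Zhang and Whiteson, 2022) and traces with additional decay (Hallak et al., 2016), when they are used to weight the actor.

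## 2. Problem Formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $^*$ for the conjugate transpose, and $\mathrm i$ for the imaginary unit. A matrix is *stable* if its spectral radius is below one, and *Hurwitz* if its eigenvalues have negative real parts.

Fix a discount $\gamma\in(0,1)$. The next state is $As+Ba$ plus independent zero-mean noise with a finite, possibly zero, covariance. The cost (negative reward) is a positive definite form $s^\top Qs+2a^\top Ns+a^\top Ra$. The target policy is $a=Ks$. The gain $K$ is *admissible* if $F_K=\sqrt\gamma(A+BK)$ is stable, and we assume that some gain is admissible.

We use the weighted-excursions objective of Graves et al. (2023). Let $d_\mu$ be the state distribution of the behaviour policy and $i$ an integrable interest function. Then $J(K)$ is the expected discounted cost from $s$, integrated against $d_\mu(s)i(s)$. We assume that
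$$\Sigma=\int d_\mu(s)\,i(s)\,ss^\top\,\mathrm ds$$
is finite and positive definite. Under uniform interest, $\Sigma$ is the second moment of the data. For the episodic objective, it is the second moment of the start states.

Start from the measure $d_\mu i$ and follow $K$ for $t$ steps. Let $X_t$ be $\gamma^t$ times the resulting second moment. Thus $X_0=\Sigma$, and $X_t=F_K^t\Sigma(F_K^t)^\top$ when there is no noise. The emphatic weighting has second moment $M_K=\sum_{t\ge0}X_t$.

At $a=Ks$, the action gradient of the cost-to-go is $2E_Ks$, where
$$E_K=N+RK+\gamma B^\top P_K(A+BK),\qquad P_K=Q+K^\top N+N^\top K+K^\top RK+F_K^\top P_KF_K .$$
We use the following facts from Fazel et al. (2018) and Bu et al. (2019). On the admissible gains, $J$ is smooth and has compact sublevel sets. The optimal gain $K_\star$ is the only zero of $E_K$. Finally,
$$\nabla J(K)=2E_KM_K,\qquad J(K)-J(K_\star)\le\frac{\|M_{K_\star}\|_2}{\lambda_{\min}(R)}\,|E_K|^2. \tag{1}$$
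To reduce to their setting, absorb $\sqrt\gamma$ into $A$ and $B$, absorb the noise into the initial covariance, and remove $N$ by translating $K$.

**Definition 1 (Emphasis Profile).** A *profile* is a bounded nonnegative sequence $c=(c_0,c_1,\dots)$ with $c_0=1$. It multiplies emphasis that is $t$ steps old by $c_t$. Its *actor flow* is the expected update with an exact critic, in continuous training time:
$$\dot K=-E_KW_K,\qquad W_K=\sum_{t\ge0}c_tX_t. \tag{2}$$
The profile is *safe at $\kappa$* if, on every problem with $\operatorname{cond}(\Sigma)\le\kappa$, the flow from every admissible gain exists for all time and converges to $K_\star$.

ACE($\eta$) is the profile $(1,\eta,\eta,\dots)$, for which $W_K=(1-\eta)\Sigma+\eta M_K$. We allow any $\eta\ge0$. Truncation gives the profiles $(1,\dots,1,0,0,\dots)$. Because $W_K\succeq\Sigma$, every profile has $K_\star$ as its only stationary point.

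## 3. A Threshold for the Trade-Off Parameter

In this section we state the classification and prove its positive half.

### 3.1 The Classification of Safe Weightings

**Theorem 2 (Safe Emphatic Weightings).** *A profile is safe at $\kappa\ge1$ if and only if it is ACE($\eta$) for an $\eta$ satisfying*
$$(1-\eta)^2(\kappa-1)^2\le16\,\eta\kappa. \tag{3}$$
*If an ACE profile or a summable profile is not safe at $\kappa$, then on some problem with $\operatorname{cond}(\Sigma)\le\kappa$ it fails from a nonempty open set of initial gains.*

For $\kappa>1$, condition (3) says that $\eta_\star\le\eta\le1/\eta_\star$, where $\eta_\star=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. By the last claim, the threshold stays the same if we only ask for convergence from almost every initial gain. We assemble the proof in Section 5.2.

### 3.2 Convergence with Partial Emphasis

Let $\vartheta=(1-\eta)^2(\kappa-1)^2/(16\eta\kappa)$, with $\vartheta=0$ when $\kappa=1$.

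**Theorem 3 (Global Convergence).** *Suppose that (3) holds and $\operatorname{cond}(\Sigma)\le\kappa$. Then ACE($\eta$) decreases $J$ monotonically and converges to $K_\star$. If $\vartheta<1$, then $J(K)-J(K_\star)$ decays exponentially, at rate at least*
$$2(1-\vartheta)\,\lambda_{\min}(\Sigma)^2\,\lambda_{\min}(R)/\|M_{K_\star}\|_2 .$$

**Proof.** Write $M_K=\Sigma+Y$ and $W_K=\Sigma+\eta Y$, with $Y\succeq0$. For a unit vector $e$, write $\Sigma e=\sigma e+v$ and $Ye=ye+\phi$, with $v,\phi\perp e$. Then
$$\langle W_Ke,M_Ke\rangle=(\sigma+\eta y)(\sigma+y)+\langle v+\eta\phi,\,v+\phi\rangle. \tag{4}$$
Let $l\le L$ be the extreme eigenvalues of $\Sigma$. From $(\Sigma-lI)(LI-\Sigma)\succeq0$ we get Kantorovich's inequality,
$$\sigma^2+|v|^2\le(l+L)\sigma-lL\le\frac{(l+L)^2}{4lL}\sigma^2,\qquad\text{so}\qquad|v|^2\le\frac{(\kappa-1)^2}{4\kappa}\sigma^2 .$$
For $\eta>0$, minimizing over $\phi$ shows that the last term of (4) is at least $-\frac{(1-\eta)^2}{4\eta}|v|^2\ge-\vartheta\sigma^2$. For $\eta=0$, condition (3) forces $\kappa=1$, so $v=0$ and that term vanishes.

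Hence (4) is at least $(1-\vartheta)\sigma^2$. It is also strictly positive: the bound is strict if $y>0$, and if $y=0$ then $Ye=0$ and (4) equals $|\Sigma e|^2$.

Apply this to the rows of $E_K$. We find that $\dot J=-2\langle E_KW_K,E_KM_K\rangle$ is negative for $K\ne K_\star$, and is at most $-2(1-\vartheta)l^2|E_K|^2$. Compactness of the sublevel sets gives convergence, and (1) gives the rate. ∎

Condition (3) has the same form as Strang's (1962) criterion for positivity of the symmetrized product of two positive definite matrices, with condition numbers $\kappa$ and $\max(\eta,1/\eta)$. Here $W_K$ and $M_K$ may be arbitrarily ill-conditioned.

## 4. Attracting Cycles Beyond the Threshold

The preceding proof bounds a single inner product. One might expect that violating (3) slightly would cause only a temporary rise in cost. In this section we show that the actor can instead be trapped forever.

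An *attracting cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie in the open unit disc. It attracts an open set of initial conditions. We use three classical perturbation facts about such cycles, stated as (P1)–(P3) in Appendix A.

**Theorem 4 (Attracting Cycles).** *Suppose that $\eta>0$ and $\kappa$ violate (3), and let $L>1$. There is a problem with a 14-dimensional state, a 2-dimensional action and $\operatorname{cond}(\Sigma)\le\kappa$ on which ACE($\eta$) has an attracting cycle of admissible gains. On this cycle, $J>L\,J(K_\star)$.*

### 4.1 A Tracking Problem

Our examples have no noise. We specify their dynamics through $\sqrt\gamma A$ and $\sqrt\gamma B$, which removes the discount from all formulas.

The action is $a\in\mathbb R^2$. The state is $s=(u,x)$, where $u\in\mathbb R^2$ and $x=(x_0,\dots,x_d)\in\mathbb C^{d+1}\cong\mathbb R^{2d+2}$. The dynamics are
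$$u'=a,\qquad x'=Zx .$$
The complex matrix $Z$ is stable, and its first row gives $x_0'=\rho_0x_0$, where $\rho_0=-\mathrm i\lambda$ and $0<\lambda<1$. With $\psi=(1,\mathrm i)^\top/\sqrt2$, the cost is
$$\varepsilon^{-1}\big|\varepsilon a+\operatorname{Re}(\psi x_0)\big|^2+\varepsilon'|s|^2. \tag{5}$$
This is positive definite for $\varepsilon,\varepsilon'>0$. Its term of order $1/\varepsilon$ does not depend on the policy, so the actor flow extends smoothly to $\varepsilon=0$ and $\varepsilon'=0$.

We take $\Sigma=\operatorname{diag}(I_2,\Sigma_x)$, where $\Sigma_x$ is Hermitian and is viewed as a real symmetric matrix. Every real gain has a unique representation
$$Ks=\beta u+\operatorname{Re}(px),\qquad\beta\in\mathbb R^{2\times2},\quad p=(p_0,\dots,p_d)\in\mathbb C^{2\times(d+1)},$$
and $|K|^2=|\beta|^2+|p|^2$. The gain is admissible exactly when $\beta$ is stable.

Changing the first action by $\Delta$ changes the action at step $t$ by $\beta^t\Delta$. For $\varepsilon'=0$, this gives
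$$E_Ks=\operatorname{Re}\big(h(\beta)x_0\big)+\varepsilon\sum_{t\ge0}(\beta^\top)^ta_t,\qquad h(\beta)=(I-\rho_0\beta^\top)^{-1}\psi, \tag{6}$$
where $a_t$ are the actions that $K$ takes from $s$.

### 4.2 A Reduced Actor Flow

We will make $x_1,\dots,x_d$ lightly damped oscillators. In the limit, the flow has the following form.

**Definition 5 (Reduced System).** A *reduced system* consists of a *coefficient* $r\in\mathbb C$ and *modes* $(f_j,g_j,\nu_j,\omega_j)$ for $1\le j\le d$. Here $f_j,g_j\in\mathbb C$, $\nu_j>0$, and the $\omega_j$ are distinct complex numbers of modulus one. Define the Hermitian positive definite matrices
$$G_j(\beta)=\big[(I-\bar\omega_j\beta)(I-\bar\omega_j\beta)^*\big]^{-1}.$$
The variables are a stable $\beta$ and vectors $q,p_1,\dots,p_d\in\mathbb C^2$. They evolve by
$$\dot\beta=-\nabla_\beta\Big[\operatorname{Re}\,h^*\Big(q+\sum_jg_jp_j\Big)+\frac12\sum_j\nu_j\,p_j^*G_jp_j\Big],\qquad\dot q=-rh,\qquad\dot p_j=-\bar f_jh-\nu_jG_jp_j. \tag{7}$$
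The *mismatch* of the system is $\sum_j|f_j-g_j|^2$.

With $r>0$ and zero mismatch, (7) is a gradient flow after rescaling $q$. The next lemma says how much mismatch partial emphasis can produce. Put $g_0=\eta/(1-\lambda^2)$ and $r_\lambda=g_0(g_0+1-\eta)$. Note that $r_\lambda>0$, and that $r_\lambda\to\eta$ as $\lambda\to0$.

**Lemma 6 (Realization).** *Let $\eta>0$ and $\eta\ne1$. Consider a reduced system with coefficient $r_\lambda$ and mismatch at most*
$$\mathcal B=\frac{(1-\eta)^2(\kappa-1)^2}{4\kappa}.$$
*There are a matrix $\Sigma$ with $\operatorname{cond}(\Sigma)\le\kappa$ and stable matrices $Z_\varepsilon$ with the following property. For $\varepsilon'=0$ and $q=g_0p_0$, the ACE($\eta$) vector field converges to (7) in $C^1$ on compact sets as $\varepsilon\downarrow0$.*

The proof is in Appendix B. Condition (3) fails exactly when $\mathcal B>4\eta$. We therefore need a cycle whose mismatch barely exceeds $4r_\lambda$.

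### 4.3 Building the Cycle

We start from a small oscillator. Let $T(\beta)=I-\mathrm i\lambda\beta$, so that $T^*h=\psi$.

**Lemma 7 (Oscillator).** *There are $\Omega>0$ and $r_1\ne0$ with $\arg r_1=-3\pi/4$ such that, for $Y(\beta)=(\frac12+\mathrm i\Omega)h-\frac12T\psi$, the system*
$$\dot\beta=-\big[\nabla_\beta\operatorname{Re}\,h^*y\big]_{y=Y(\beta)+q},\qquad\dot q=-r_1h \tag{8}$$
*has an attracting cycle on which $\beta$ is stable.*

The proof is in Appendix C. The feedback $Y$ can be supplied by three fast modes at almost no mismatch.

**Lemma 8 (Fast Modes).** *There are reduced systems with three modes and an attracting cycle, whose coefficient is nonzero with argument $-3\pi/4$, and whose coefficient and mismatch are both arbitrarily small.*

**Proof.** We have $G_j^{-1}=I+\beta\beta^\top-\bar\omega_j\beta-\omega_j\beta^\top$. For three distinct $\omega_j$, the complex span of these functions of $\beta$ is the span of $I+\beta\beta^\top$, $\beta$ and $\beta^\top$. It contains $T^*-I$ and $TT^*-(1-\lambda^2)I$. Applied to $h$, these give $\psi-h$ and $T\psi-(1-\lambda^2)h$. Hence there are $k_1,k_2,k_3\in\mathbb C$ such that $\sum_jk_jG_j^{-1}h-Y$ is a constant vector.

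Fix a small $\theta>0$. Take the coefficient $\delta^2r_1$, and modes with $\nu_j=1$, $g_j=\theta$ and $\bar f_j=-\delta k_j/\theta$. Substitute $q=\delta\tilde q$ and $p_j=\delta\tilde p_j$, and multiply time by $\delta$. Then (7) becomes
$$\dot\beta=-\nabla_\beta\operatorname{Re}\,h^*\Big(\tilde q+\theta\sum_j\tilde p_j\Big)+O(\delta),\qquad\dot{\tilde q}=-r_1h,\qquad\delta\,\dot{\tilde p}_j=k_jh/\theta-G_j\tilde p_j .$$
The fast equations have the equilibrium $\theta\tilde p_j=k_jG_j^{-1}h$, with Hurwitz Jacobians $-G_j$. Substituting this equilibrium at $\delta=0$ gives (8), up to a translation of $\tilde q$. By (P2), there is an attracting cycle for small $\delta>0$. As $\delta\to0$, the coefficient tends to zero and the mismatch tends to $3\theta^2$. ∎

The coefficient is still wrong, because Lemma 6 requires the positive number $r_\lambda$. Slow modes let us change it.

**Lemma 9 (Slow Modes).** *Suppose that a reduced system with coefficient $r\ne0$ has an attracting cycle, and let $\operatorname{Re}(r'/r)>0$. Then some reduced system with coefficient $r'$ and one more mode has an attracting cycle. Its mismatch is larger by at most $4|r-r'|$.*

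**Proof.** Keep the old modes. Add a mode $(f,g,\nu,\omega)$ with a new $\omega$, with $\bar fg=r-r'$ and $|f|=|g|$. Then $|f-g|^2\le4|r-r'|$.

Let $\hat p$ and $G$ be the variable and matrix of this mode, and let $q'$ be the variable with coefficient $r'$. Change coordinates to $q=q'+g\hat p$ and $n=\hat p-\bar fq/r$. Then
$$\dot q=-rh-\nu gG\hat p,\qquad\dot n=-\nu\,\frac{r'}r\,G(\beta)\big(n+\bar fq/r\big).$$
At $\nu=0$, the variable $n$ is constant, and the other variables follow the old system whatever its value.

The average of $\dot n/\nu$ over the old cycle is affine in $n$. Its linear part is $-(r'/r)\bar G$, where the time average $\bar G$ is Hermitian positive definite. This matrix is Hurwitz because $\operatorname{Re}(r'/r)>0$. In particular, the average has a zero. By (P3), there is an attracting cycle for small $\nu>0$. ∎

**Proof of Theorem 4.** Since $\mathcal B>4\eta$, we can fix $\lambda$ with $4r_\lambda<\mathcal B$. Take a system from Lemma 8, with coefficient $r$. Apply Lemma 9 twice, along
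$$r\ \longrightarrow\ |r|e^{-3\pi\mathrm i/8}\ \longrightarrow\ r_\lambda .$$
Each step turns the coefficient by $3\pi/8<\pi/2$, so the lemma applies. Together the steps add at most $4r_\lambda+12|r|$ to the mismatch. We may choose $|r|$ and the initial mismatch so small that the total is below $\mathcal B$.

The resulting system has five modes, so the state dimension is $2+2\cdot6=14$. By Lemma 6 and (P1), ACE($\eta$) has an attracting cycle for some small $\varepsilon>0$ and $\varepsilon'=0$. Fix this $\varepsilon$.

At $\varepsilon'=0$, the only gain with zero cost is $a=-\operatorname{Re}(\psi x_0)/\varepsilon$. It is stationary, so $J$ is bounded away from zero on the cycle. The cycle persists for small $\varepsilon'>0$ by (P1), while $J(K_\star)=O(\varepsilon')$. The ratio therefore exceeds $L$ for small enough $\varepsilon'$. ∎

### 4.4 Uniform Interest and Gaussian Actors

The example does not rely on an unusual interest function or on a deterministic actor.

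**Corollary 10.** *With a larger action dimension, Theorem 4 holds with $i\equiv1$ and a Gaussian behaviour policy whose limiting distribution is $\mathcal N(0,\Sigma)$. It also holds when the target policy is Gaussian with mean $Ks$ and a sufficiently small fixed covariance.*

**Proof.** Add an action $a'$ of the same dimension as $s$. Let the next state be $As+Ba+\delta a'$, and add $|a'|^2$ to the cost. At $\delta=0$, the new gain satisfies $\dot K'=-K'W_K$ with $W_K\succeq\Sigma$, and it enters the equation for $K$ only quadratically. The old cycle with $K'=0$ is therefore attracting. By (P1), it persists for small $\delta>0$.

Let the behaviour policy draw $a\sim\mathcal N(0,\sigma^2I)$, for a small $\sigma$, and independently $\delta a'\sim\mathcal N(-As,\ \Sigma-\sigma^2BB^\top)$. The next state then has law $\mathcal N(0,\Sigma)$ from every $s$.

For a Gaussian target policy with fixed covariance, the expected likelihood-ratio update of $K$ is again (2), with the action noise included in $X_t$. A small covariance is another $C^1$-small perturbation. The strict bound on the cost ratio survives both changes by continuity. ∎

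### 4.5 Summary

Tracking the signal $x_0$ gives the actor an integrator with coefficient close to $\eta$. A mode that cancels this integrator costs a mismatch of about $4\eta$, and anything beyond that is enough to drive an attracting oscillation. The available mismatch is $\mathcal B$, so cycles appear exactly where Theorem 3 stops applying.

## 5. Truncated and Other Emphatic Weightings

In this section we treat the remaining profiles. The contrast is clearest when $\Sigma=I$. Using no emphasis at all is then safe by Theorem 3, but using a truncated emphasis is not.

### 5.1 Summable Profiles

**Proposition 11.** *Let $\sum_tc_t<\infty$, and consider the system $s'=a$ with cost $|s|^2+|a|^2$. In each of the following cases, $J\to\infty$ in finite time from a nonempty open set of admissible gains:*

*(a) $c_j>0$ for some $j\ge1$, the dimension is $j+2$, and $\Sigma=I$;*

*(b) $c=(1,0,0,\dots)$ and $\Sigma=\operatorname{diag}(1,\kappa)$ with $\kappa>1$.*

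Case (a) covers every positive truncation depth in three dimensions. Case (b) supplies the endpoint $\eta=0$ of Theorem 2.

**Proof.** Here $F_K=K$ and $E_K=(I+P_K)K$. Suppose that $K_0$ has a simple eigenvalue $1$ and that its other eigenvalues are $0$. Let $v$ and $w$ be its right and left eigenvectors, with $w^\top v=1$. The series $W_{K_0}$ converges because $c$ is summable. Suppose also that
$$w^\top W_{K_0}v<0. \tag{9}$$
Near $K_0$ the leading eigenvalue $\rho(K)$ is real and smooth, and $K^t$ equals $\rho^t$ times its spectral projection, plus $O(2^{-t})$. Let $K\to K_0$ with $\rho<1$. Then $(1-\rho^2)P_K\to2|v|^2ww^\top$, and $W_K\to W_{K_0}$ by dominated convergence. Consequently,
$$(1-\rho^2)\dot K\to-2|v|^2ww^\top W_{K_0},\qquad(1-\rho^2)\dot\rho\to-2|v|^2|w|^2\,w^\top W_{K_0}v>0 .$$
On the admissible part of some ball around $K_0$, it follows that $\dot\rho\ge1$ and $|\dot K|\le C\dot\rho$. Start at any admissible gain for which $|K-K_0|+C(1-\rho)$ is less than the radius. The trajectory stays in the ball and reaches $\rho=1$ in finite time, and $J=\operatorname{tr}(P_K\Sigma)\to\infty$.

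It remains to satisfy (9). For (a), use the basis $e_0,\dots,e_{j+1}$, with $v=e_0$ and $w=e_0+e_1$. Define $H$ by
$$He_0=0,\qquad He_l=e_{l+1}\ \ (1\le l<j),\qquad He_j=L(e_1-e_0+e_{j+1}),\qquad He_{j+1}=-He_1 .$$
Then $H$ is nilpotent, $Hv=0$ and $w^\top H=0$. For $t\ge1$, the number $v^\top H^tw$ is $-L$ if $t=j$ and zero otherwise. With $K_0=vw^\top+H$,
$$w^\top W_{K_0}v=\sum_tc_t\,v^\top K_0^tw=1+2\sum_{t\ge1}c_t-Lc_j .$$
For (b), take $w=(1,1)^\top$, $v=(1+L,-L)^\top$ and $K_0=vw^\top$. Then $w^\top\Sigma v=1-L(\kappa-1)$. In both cases, (9) holds for large $L$. ∎

### 5.2 The Remaining Profiles

**Proposition 12.** *Suppose that the sequences $(c_1,c_2,\dots)$ and $(c_2,c_3,\dots)$ are linearly independent. Then, on some problem with $\Sigma=I$, the actor flow has a nonconstant periodic orbit of admissible gains.*

The proof is in Appendix D.

**Proof of Theorem 2.** Theorem 3 gives sufficiency. Conversely, let $c$ be safe at $\kappa$. By Proposition 12, $(c_t)_{t\ge1}$ is geometric. It is bounded and nonnegative, so it is constant or summable. By Proposition 11(a), it can be summable only if it is zero. Hence $c$ is ACE($\eta$) for some $\eta\ge0$.

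Condition (3) now follows from Theorem 4 if $\eta>0$, and from Proposition 11(b) if $\eta=0$. Theorem 4 and Proposition 11 also give the claim about open sets. ∎

## 6. Conclusion

We characterized the emphasis profiles that preserve global convergence in linear-quadratic control. The two proposed routes to lower variance behave differently. Reducing $\eta$ is safe down to an explicit threshold, which can be lowered by whitening the state. Truncation at a positive depth is never safe. The strong growth condition makes the stationary point independent of the weighting, but it does not ensure that the actor reaches that point.

These are worst-case results about expected updates with an exact critic. The construction in Section 4 uses widely separated scales, and we do not bound the size of its basin of attraction. For profiles covered only by Proposition 12, we have not shown that the periodic orbit can be made attracting. We also do not know whether the threshold is sharp for scalar actions.

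## Appendix A. Perturbation of Attracting Cycles

All vector fields below are smooth. In each case the new cycle lies close to the unperturbed one.

**(P1)** An attracting cycle persists under perturbations that are $C^1$-small near it. This is the implicit function theorem applied to the return map.

**(P2)** (Fenichel, 1979.) Consider $\dot x=f(x,p,\delta)$ and $\delta\dot p=g(x,p,\delta)$. Suppose that $g(x,p(x),0)=0$, with $\partial_pg$ Hurwitz there, and that $\dot x=f(x,p(x),0)$ has an attracting cycle. Then the full system has an attracting cycle for small $\delta>0$.

**(P3)** (Pontryagin and Rodygin, 1960.) Consider $\dot x=f(x,q,\delta)$ and $\dot q=\delta g(x,q,\delta)$. Suppose that $\dot x=f(x,q_0,0)$ has an attracting cycle. For $q$ near $q_0$, let $\bar g(q)$ be the time average of $g(\cdot,q,0)$ over the continuation of that cycle. If $\bar g(q_0)=0$ and $D\bar g(q_0)$ is Hurwitz, then the full system has an attracting cycle for small $\delta>0$.

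## Appendix B. Proof of Lemma 6

**The second moment.** Set $v_0=1$ and $v_j=(f_j-g_j)/(1-\eta)$ for $j\ge1$. The mismatch bound says that $k^2=\sum_{j\ge1}|v_j|^2$ is at most $(\kappa-1)^2/(4\kappa)$.

If $k=0$, take $\Sigma_x=I$. Otherwise, on the plane with orthonormal basis $e_0,\ (v-e_0)/k$, let
$$\Sigma_x=\begin{pmatrix}1&k\\k&1+2k^2\end{pmatrix},$$
and let $\Sigma_x$ be the identity on the orthogonal complement. Then $\Sigma_xe_0=v$. The trace and determinant show that the condition number $\kappa'$ of this block satisfies $(\kappa'-1)^2/(4\kappa')=k^2$. Its eigenvalues lie on either side of $1$, so $\operatorname{cond}(\Sigma)=\kappa'\le\kappa$.

For complex matrices $U$ and $V$, the start states satisfy
$$\mathbb E\big[\operatorname{Re}(Ux)\operatorname{Re}(Vx)^\top\big]=\operatorname{Re}(U\Sigma_xV^*). \tag{10}$$

**The dynamics.** For $j\ge1$, let $x_j'=\rho_jx_j+\alpha_jx_0$, where $\alpha_j$ solves
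$$(1-\bar\rho_0\omega_j)g_j-\bar\rho_0\alpha_jg_0=\eta v_j .$$
With this choice, $\eta(I-\bar\rho_0Z)^{-1}v\to(g_0,\dots,g_d)^\top$ as each $\rho_j\to\omega_j$.

The linear form $\ell_jx=x_j+\alpha_jx_0/(\rho_j-\rho_0)$ is multiplied by $\rho_j$ at each step. Let $\sigma_j>0$ be the value of $\ell_j\Sigma_x\ell_j^*$ at $\rho_j=\omega_j$. Define $Z_\varepsilon$ by
$$\rho_j=\omega_j\sqrt{1-\varepsilon\eta\sigma_j/\nu_j}\,.$$

**The limit.** The ACE vector field is $-\frac\eta2\nabla J-(1-\eta)E_K\Sigma$. Up to a constant,
$$\tfrac12J=\sum_t\mathbb E\big[a_t^\top\operatorname{Re}(\psi\rho_0^tx_0)\big]+\frac\varepsilon2\sum_t\mathbb E|a_t|^2,\qquad a_t=\beta^{t+1}u+\sum_{l=0}^t\beta^l\operatorname{Re}(pZ^{t-l}x).$$
In the first sum, fix $t-l$ and sum over $l$. By (10), the result is $\operatorname{Re}\,h^*p(I-\bar\rho_0Z)^{-1}v$.

For the second sum, summing geometric series gives
$$a_t=\sum_{j\ge1}\operatorname{Re}\big(\rho_j^t\,(I-\beta/\rho_j)^{-1}p_j\,\ell_jx\big)+\Delta_ts .$$
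On a compact set of admissible gains, the matrices $\Delta_t$ and their first two derivatives in $(\beta,p)$ decay geometrically in $t$, uniformly for small $\varepsilon$. By (10), the cross terms between modes $j\ne j'$ sum to bounded multiples of $(1-\rho_j\bar\rho_{j'})^{-1}$. These stay bounded because the $\omega_j$ are distinct. Hence, in $C^2$,
$$\sum_t\mathbb E|a_t|^2=\sum_{j\ge1}\frac{\ell_j\Sigma_x\ell_j^*}{1-|\rho_j|^2}\,\big|(I-\beta/\rho_j)^{-1}p_j\big|^2+O(1).$$
It follows that $\frac\eta2J$, less a constant, converges in $C^2$ to
$$\operatorname{Re}\,h^*\sum_{j\ge0}g_jp_j+\frac12\sum_{j\ge1}\nu_j\,p_j^*G_jp_j .$$

The powers of $Z_\varepsilon$ are uniformly bounded, so the second term of (6) is $O(\varepsilon)$ in $C^1$. In the limit, $E_K\Sigma$ therefore has no $\beta$ component, and its $p_j$ component is $\bar v_jh$.

Adding the two contributions gives the equation for $\beta$ in (7). For $j\ge1$, it gives the equation for $p_j$, because $g_j+(1-\eta)v_j=f_j$. Finally, $\dot p_0=-(g_0+1-\eta)h$, and so $\dot q=-r_\lambda h$. ∎

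## Appendix C. Proof of Lemma 7

**Coordinates.** We use the orthonormal basis $(\psi,\bar\psi)$ of $\mathbb C^2$. In this basis, a real matrix has conjugate diagonal entries and conjugate off-diagonal entries. Thus, for some $b,z\in\mathbb C$,
$$T=\begin{pmatrix}2-\bar b&-z\\\bar z&b\end{pmatrix},\qquad D=\det T=2b-|b|^2+|z|^2,\qquad h=\frac{(\bar b,\bar z)}{\bar D},\qquad T\psi=(2-\bar b,\bar z).$$
The pair $(b,z)$ gives affine coordinates for $\beta$ that are Euclidean up to a constant factor. We absorb this factor into time and into $|r_1|$.

On the circle $b=0$, $|z|=1$, the matrix $T$ has trace $2$ and determinant $1$. So $\beta$ is nilpotent there, and stable nearby. On this circle, the differential of $\operatorname{Re}\,h^*y=\operatorname{Re}[(by_1+zy_2)/D]$ at fixed $y$ is
$$\operatorname{Re}\big[(y_1-2zy_2)\,\mathrm db-z^2y_2\,\mathrm d\bar z\big].$$
The equation for $\beta$ on the circle is therefore
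$$\dot b=-\overline{(y_1-2zy_2)},\qquad\dot z=z^2y_2. \tag{11}$$
Translate $q$ so that $y=Y(\beta)+(1+2\mathrm i\Omega)\psi+q$. We first hold $q=(q_1,q_2)$ fixed.

**A cycle at $q=0$.** On the circle, $y=(2\mathrm i\Omega,\ \mathrm i\Omega\bar z)$. By (11), $b=0$, $z=e^{\mathrm i\Omega\tau}$ is a solution, where $\tau$ denotes time. The average of $h=(0,\bar z)$ along it is zero.

Write $z=(1+\xi)e^{\mathrm i\phi}$. The equations are invariant under $(z,q_2)\mapsto(e^{\mathrm i\theta}z,e^{-\mathrm i\theta}q_2)$, so they involve $\phi$ and $q_2$ only through $\sigma=e^{\mathrm i\phi}q_2$. At $\Omega=0$, to first order in $(b,\xi,q_1,\sigma)$,
$$y_1=\bar b+q_1,\qquad e^{\mathrm i\phi}y_2=-\xi-\bar b+\sigma .$$
In this case $y$ vanishes on the circle, so (11) determines the linearization. For small $\Omega$, we obtain
$$\dot b=-(3b+2\xi+\bar q_1-2\bar\sigma),\qquad\dot\xi+\mathrm i(\dot\phi-\Omega)=-\xi-\bar b+\sigma, \tag{12}$$
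up to quadratic terms and linear terms with coefficients $O(\Omega)$.

The Jacobian in $(\operatorname{Re}b,\xi)$ is $\left(\begin{smallmatrix}-3&-2\\-1&-1\end{smallmatrix}\right)$, and in $\operatorname{Im}b$ it is $-3$. Both are Hurwitz. The circle is thus an attracting cycle for small $\Omega>0$.

**The averaged response to $q$.** Let $\langle h\rangle(q)$ be the average of $h$ over the continued cycle. By the symmetry, its derivative at $0$ does not couple the two complex coordinates. We compute each block to first order in $q$.

For $q_2=0$, the equilibrium of $(b,\xi)$ in (12) has $\xi=-\operatorname{Re}b$ and $3b+2\xi=-\bar q_1$. Since $h_1=\bar b$ to first order,
$$\langle h_1\rangle=-\operatorname{Re}q_1-\tfrac{\mathrm i}3\operatorname{Im}q_1+O(\Omega|q_1|).$$

For $q_1=0$, the forcing is $\sigma=q_2e^{\mathrm i\Omega\tau}$. The periodic response of $(b,\xi)$ differs from the static response by a sinusoid of size $O(\Omega|q_2|)$. The static response has $\operatorname{Im}b=-\frac23\operatorname{Im}\sigma$. Up to such a sinusoid, $\dot\phi-\Omega=\operatorname{Im}b+\operatorname{Im}\sigma=\frac13\operatorname{Im}\sigma$. Integrating gives
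$$\phi=\Omega\tau-\frac1{3\Omega}\operatorname{Re}(q_2e^{\mathrm i\Omega\tau})+O(|q_2|).$$
Since $h_2=e^{-\mathrm i\phi}(1+O(|q_2|))$,
$$\langle h_2\rangle=\Big(\frac{\mathrm i}{6\Omega}+O(1)\Big)q_2 .$$

**Releasing $q$.** Take $r_1=-\delta(1+\mathrm i)$, so that $\dot q=\delta(1+\mathrm i)h$. The derivative of $(1+\mathrm i)\langle h\rangle$ at $0$ has the blocks
$$-\begin{pmatrix}1&-1/3\\1&1/3\end{pmatrix}+O(\Omega)\qquad\text{and}\qquad\frac{-1+\mathrm i}{6\Omega}+O(1).$$
Both are Hurwitz for small $\Omega>0$. Fix such an $\Omega$, and apply (P3) with small $\delta>0$. ∎

## Appendix D. Proof of Proposition 12

We use the tracking problem of Section 4.1 with $\Sigma=I$.

**Symmetry.** Let $O_\theta$ be the rotation of $\mathbb R^2$ with $O_\theta\psi=e^{\mathrm i\theta}\psi$. The problem is invariant under $(a,u,x)\mapsto(O_\theta a,O_\theta u,e^{\mathrm i\theta}x)$, for every complex $Z$. The flow therefore commutes with
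$$(\beta,p)\mapsto(O_\theta\beta O_\theta^\top,\ e^{-\mathrm i\theta}O_\theta p).$$
Let $\Xi(K)$ be the derivative of this action at $\theta=0$. Any admissible solution of
$$-E_KW_K=\Xi(K)\ne0 \tag{13}$$
lies on a nonconstant periodic orbit.

Write $p=\psi p^++\bar\psi p^-$, with row vectors $p^\pm$. The corresponding rows of $\Xi$ are $0$ and $-2\mathrm ip^-$. Fix $\beta$ at $(b,z)=(0,1)$ in the coordinates of Appendix C. Then $\beta^2=0$, $h=\bar\psi$, the vectors $\psi$ and $\beta\psi$ are independent, and the $\beta$ component of $\Xi$ is nonzero.

**A solution at $\varepsilon=\varepsilon'=0$.** Put $m_l=\sum_{t\ge0}c_{t+l}(\bar\rho_0Z)^te_0$. The part of $u$ at step $t$ that depends on the initial $x$ is $\operatorname{Re}(pZ^{t-1}x+\beta pZ^{t-2}x)$, with negative powers omitted. By (6) and (10), the flow at this $\beta$ is
$$\dot p=-\bar\psi\,m_0^*,\qquad\dot\beta=-\operatorname{Re}(\bar\psi\,\zeta^*),\qquad\zeta=\bar\rho_0\,p\,m_1+\bar\rho_0^2\,\beta p\,m_2 .$$

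Let $Z$ have $\rho_0$ as its first diagonal entry, ones on the subdiagonal, and zeros elsewhere. The $j$th entry of $m_l$ is then $\bar\rho_0^{\,j}\big(c_{j+l}+O(\lambda^2)\big)$. By hypothesis, $m_1$ and $m_2$ are independent if we choose $d$ large and then $\lambda$ small.

The $p^+$ component of (13) holds automatically, and the $p^-$ component is solved by $p^-=m_0^*/(2\mathrm i)$. The row $p^+$ contributes
$$\bar\rho_0(p^+m_1)\psi+\bar\rho_0^2(p^+m_2)\beta\psi$$
to $\zeta$, and this can be any vector in $\mathbb C^2$. The map $\zeta\mapsto\operatorname{Re}(\bar\psi\zeta^*)$ is onto $\mathbb R^{2\times2}$. So some $p^+$ solves the $\beta$ component.

**Persistence.** Keep $\beta$ fixed, and let the first row of $Z$ vary together with $p^-$ and $p^+$. For general $Z$, the argument for (6) gives
$$E_Ks=\operatorname{Re}\big[(\psi e_0^*+\beta^\top\psi e_0^*Z)x\big].$$
Since $\psi^*h=0$, we have $\psi^*\beta^\top\psi=-1/\rho_0$. The $p^+$ component of (13) therefore reads
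$$e_0^*(I-Z/\rho_0)\sum_tc_tZ^t(Z^t)^*=0 .$$
The sum is invertible, and the factor in front of it vanishes at our solution. Hence the derivative in the first row of $Z$ is onto. This equation does not involve $p$.

The $p^-$ equation does not involve $p^+$, and its derivative in $p^-$ is onto. The derivative of the $\beta$ equation in $p^+$ is onto, as shown above. The full derivative is thus block triangular and onto. By the implicit function theorem, (13) has a nearby solution for small $\varepsilon,\varepsilon'>0$. There $Z$ is still stable, $\Xi\ne0$, and the cost is positive definite. ∎
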